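\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\dq}{\mathrm{d}_{q}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Ver}{\mathsf{Ver}}
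\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{Public-Key Cryptography Without Hardness of Learning\\ Pure Quantum States, Relative to a Unitary Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classically, public-key cryptography forces learning to be hard. Quantumly, there are two kinds of hardness to consider: hardness of learning pure states corresponds to pure one-way state generators (OWSGs), and hardness of learning mixed states corresponds to inefficiently verifiable OWSGs. Known oracles that eliminate OWSGs were shown to retain commitments and one-way puzzles. This leaves the possibility that stronger cryptography needs OWSGs.

We construct a unitary oracle relative to which no OWSG exists, pure or mixed, and every efficiently generatable class of pure states is properly learnable in polynomial time, in the worst case. Efficiently generatable classes of mixed states are also learnable against distinguishers of any given polynomial size. Relative to the same oracle, there exist fully homomorphic encryption for classical circuits, non-interactive key exchange, and quantum lightning, all exponentially secure against adversaries with classical advice. Public keys, ciphertexts and key-exchange messages are classical. Secret keys are quantum, which is necessary for such an encryption scheme.
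\end{abstract}

\section{Introduction}

One of the oldest links between cryptography and learning theory is that a public-key cryptosystem yields a hard learning problem~\cite{KV94,KS09}. Anyone can produce labeled examples of the decryption function, so an efficient learner would break the scheme. More generally, almost all classical cryptography implies one-way functions~\cite{IL89}, whose existence is equivalent to the average-case hardness of several learning tasks~\cite{IL90,HN23}.

For quantum states, the \emph{average-case hardness of learning (AHL)} comes in two forms. For pure states, it is equivalent to the existence of pure \emph{one-way state generators (OWSGs)}~\cite{HH24,FGSY25}. For mixed states, Cojocaru and Lewis~\cite{CL26} show that it is equivalent to the existence of \emph{inefficiently verifiable} OWSGs (IV-OWSGs). Against non-uniform adversaries, the latter are equivalent to commitments~\cite{BJ24}. The difference lies in verification. A hypothesis for a pure state can be checked efficiently, whereas a hypothesis for a mixed state can be wrong in a way that no efficient test detects.

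The two forms are separated by unitary oracles~\cite{BCN24,BMM24,CCS25,GZ25,CL26}. However, the cryptography shown to survive in these separations is weak: commitments, single-copy pseudorandom states, one-way puzzles, and their consequences. One might expect the classical picture to return for stronger primitives, which leads to the following question:
\begin{center}
\emph{Does public-key cryptography require a learning problem that is hard\\ and whose solutions can be checked efficiently?}
\end{center}

We show that, relative to a unitary oracle, it does not. We construct a world in which one can efficiently solve every problem of the following form: given copies of an unknown state and an efficient test, find a classical hypothesis that the test accepts with nearly maximal probability. In this world there is nevertheless key exchange over a classical channel, quantum lightning, and fully homomorphic encryption with classical public keys and ciphertexts and a quantum secret key. Hence no argument that relativizes to unitary oracles can derive OWSGs or pure-state AHL from these primitives, even from all of them together. Mixed-state AHL, as defined in~\cite{HH24,CL26}, does hold in this world.

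\subsection{Problem Definition and Results}

A class $\mathcal{C}=\{\rho_x\}_{x\in\{0,1\}^m}$ is specified by a circuit that maps $x$ to $\rho_x$. A learner receives this circuit and copies of an unknown state $\rho$, and outputs a label $y$, so learning is proper. We do not assume that $\rho\in\mathcal{C}$. Besides the trace distance $\dtr$, we use its computational version, in the spirit of outcome indistinguishability~\cite{DKRRY21}.

\begin{definition}[Computational distance]
For states $\rho,\sigma$ on at most $q$ qubits, $\dq(\rho,\sigma)$ is the maximum of $|\Pr[D(\rho)=1]-\Pr[D(\sigma)=1]|$ over all circuits $D$ of size at most $q$.
\end{definition}

Relative to an oracle, the generating circuit, the distinguishers and the learner may all query it. Our main result is the following.

\begin{theorem}[Public-key cryptography in a world where learning is easy]\label{thm:main}
There is a unitary oracle $\mathcal{O}$, real and self-inverse, relative to which the following hold.

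\smallskip\noindent
\emph{Learning.} There are uniform learners that, for every class $\mathcal{C}$ and state $\rho$, achieve (a) and (b) with probability at least $1-\delta$. Their time is polynomial in the size of the generating circuit, $1/\epsilon$, $\log(1/\delta)$ and, in (b), $q$.
\begin{enumerate}[(a)]
\item If the states in $\mathcal{C}$ are pure, the output satisfies $\tr(\rho\rho_y)\ge\max_x\tr(\rho\rho_x)-\epsilon^2$. In particular, $\dtr(\rho,\rho_y)\le\epsilon$ whenever $\rho\in\mathcal{C}$.
\item For any $\mathcal{C}$ and any given $q$, the output satisfies $\dq(\rho,\rho_y)\le\min_x\dq(\rho,\rho_x)+\epsilon$.
\item No OWSG exists, pure or mixed, and $\mathsf{QCMA}=\mathsf{BQP}$.
\end{enumerate}
\emph{Cryptography.} The following primitives exist. For all large security parameters $n$, every non-uniform circuit of size at most $2^{n/100}$, without quantum advice, has advantage at most $2^{-n/5}$ against them.
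\begin{enumerate}[(a),start=4]
\item Non-interactive key exchange with classical messages and quantum secret keys, secure against eavesdroppers.
\item Public-key fully homomorphic encryption for oracle-free Boolean circuits, with classical public keys and ciphertexts and a reusable quantum secret key.
\item Quantum lightning.
\end{enumerate}
\end{theorem}

Since $\mathcal{O}$ is real and self-inverse, the separation also covers access to inverses, conjugates and transposes. Part (c) eliminates every primitive that implies OWSGs by a relativizing argument. Examples are pseudorandom states with sufficiently long output and private-key quantum money with classical keys and pure banknotes~\cite{MY22a,MY22b}.

Two restrictions in Theorem~\ref{thm:main} cannot be removed. First, the secret key in (e) must be quantum. Public-key encryption with classical keys and ciphertexts implies efficiently verifiable one-way puzzles~\cite{CGG24}, and hence OWSGs. Second, $\dq$ cannot be replaced by $\dtr$ in (b).

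\begin{corollary}[Mixed-state AHL survives]\label{cor:ahl}
Relative to $\mathcal{O}$, some efficiently generatable class of mixed states is average-case hard to learn in trace distance, and IV-OWSGs exist.
\end{corollary}

The closest earlier results fall into two groups. Bostanci, Chen and Nehoran~\cite{BCN24} and Behera et al.~\cite{BMM24} eliminate OWSGs while keeping commitments and one-way puzzles. Goldin, Morimae, Mutreja and Yamakawa~\cite{GMMY24} keep non-interactive key exchange and quantum lightning while making $\mathsf{QCMA}=\mathsf{BQP}$. That collapse concerns classical inputs and does not by itself rule out OWSGs~\cite{Kre21}. Theorem~\ref{thm:main} obtains these conclusions simultaneously and adds homomorphic encryption. Our key-exchange and lightning schemes are essentially those of~\cite{GMMY24}. What is new is their security in the presence of the learner.

Two recent results are incomparable to ours. Cakan~\cite{Cak26} obtains $\mathsf{P}=\mathsf{QCMA}$ together with public-key encryption with quantum secret keys relative to a \emph{classical} oracle. Barhoush and Behera~\cite{BB26} separate public-key encryption with classical keys from quantum-computable one-way functions. OWSGs exist in both of those worlds. We do not know whether Theorem~\ref{thm:main} holds relative to a classical oracle.

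The proof has three ingredients.

\paragraph{A learner that can learn its own outputs.}
The earlier attacks on OWSGs simulate the oracle from copies of a common random state, and then run a quantum OR test~\cite{HLM17} or threshold search~\cite{BO21} that needs no oracle access. A gate that recognizes exponentially many secret keys has no evident simulation of this kind. Our learner therefore calls an OR test that has access to the oracle itself, and is defined by recursion on circuit size, as in the collapses of~\cite{AIK22,KQST23}. The test depends on exponentially many oracle circuits, so standard query lower bounds no longer give security. We choose it to be the \emph{reflection about the graph of a linear operator}. A change in the underlying oracle moves this graph by an explicit invertible map, and this gives two stability properties that survive the recursion.

\paragraph{Quantum secrets stay hidden.}
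The usual hybrid argument~\cite{BBBV97} bounds the effect of changing an oracle on a subspace by the amplitude with which one query hits that subspace. For our oracle and a circuit of size $S$, the bound becomes $\sum_k(2S)^k\alpha_k$, where $\alpha_k$ is the amplitude with which $k$ registers of a fixed vector all hit the subspace. For a random classical secret, $\alpha_k$ need not decay with $k$, because a lucky guess can be repeated. Indeed, the learner finds such secrets. For a random quantum secret, $\alpha_k$ decays geometrically and the sum is tiny.

\paragraph{Random subsets stay hidden.}
Homomorphic evaluation needs a public gate whose output depends strongly on the plaintexts, so this gate cannot simply be removed. We show that the output of every circuit extends holomorphically in the amplitudes of the states that the oracle prepares, with a radius inversely proportional to the circuit size. A Lindeberg replacement argument (see, e.g.,~\cite{Cha06}) then erases the plaintexts one ciphertext at a time.

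\subsection*{Organization}
Section~\ref{sec:prelim} gives definitions and a moment bound. Section~\ref{sec:learn} constructs the learning oracle, and Section~\ref{sec:stable} proves its stability. Both apply to a general underlying oracle. Section~\ref{sec:crypto} constructs the cryptographic schemes, and Section~\ref{sec:sep} completes the separation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cryptographic Tools and Definitions}

An oracle is a countable family of unitary gates. Circuits use oracle gates and Clifford$+T$ gates from a fixed finite set closed under inverses, and measurements are deferred. The \emph{width} of a gate is the number of qubits it acts on. The \emph{size} of a circuit is its number of qubits plus the sum of the widths of its gates.

Each of our oracle gates is self-inverse, so the inverse of a circuit is a circuit of the same size. Each also has a selector register and acts as the identity when that register is zero, so controlled queries are available. A non-uniform adversary is a family of circuits that may be chosen after the oracle. Its ancillas start in $\ket0$.

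\begin{definition}[OWSG and IV-OWSG~\cite{MY22a,BJ24}]
A \emph{OWSG} consists of quantum polynomial-time (QPT) algorithms that sample a classical key $k$, map $k$ to a possibly mixed state $\rho_k$, and verify a key against a state. The verifier $\Ver(k,\rho_k)$ accepts with probability $1-\negl(n)$. For every QPT $\cA$ and polynomial $t$, $\Ver(\cA(\rho_k^{\otimes t}),\rho_k)$ accepts with probability $\negl(n)$. In an \emph{IV-OWSG}, $\Ver$ may be inefficient.
\end{definition}

\begin{definition}[Non-interactive key exchange]
Two parties independently run a QPT algorithm to obtain a classical message and a quantum secret key. Each efficiently derives the same $\kappa\in\{0,1\}^n$ from its own secret key and the other's message. The \emph{advantage} of an adversary, given the messages $s,s'$, is its bias in distinguishing $(s,s',\kappa)$ from $(s,s',u)$ for uniform $u$.
\end{definition}

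\begin{definition}[Fully homomorphic encryption; cf.~\cite{Gen09}]
A scheme consists of QPT algorithms for key generation, encryption of bits, evaluation and decryption. The public key $s$ and all ciphertexts are classical, and the secret key may be quantum. Given $s$, a polynomial-size Boolean circuit $f$ and encryptions of the bits of $x$, evaluation returns a ciphertext that decrypts to $f(x)$ except with negligible probability. The length of this ciphertext and the decryption time are independent of $f$. The \emph{advantage} of an adversary is its bias in distinguishing $(s,\Enc(s,0))$ from $(s,\Enc(s,1))$.
\end{definition}

\begin{definition}[Quantum lightning~\cite{Zha17}]
A scheme consists of a QPT generator of states, called bolts, and a public QPT verifier that rejects or outputs a serial number. Honest bolts are accepted without disturbance and have a fixed serial number. The \emph{advantage} of an adversary is the probability that it outputs two registers that are accepted with the same serial number.
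\end{definition}

\subsection{Quantum Learning Theory}\label{sec:tests}

Following~\cite{HH24,CL26}, a class is \emph{average-case hard to learn} if there are inverse polynomials $\epsilon,\delta$ and an efficiently sampleable distribution of labels $x$ with the following property. No QPT learner, given polynomially many copies of $\rho_x$, outputs $y$ with $\dtr(\rho_x,\rho_y)\le\epsilon$ with probability greater than $\delta$.

\begin{definition}[Test]
A \emph{test} is a circuit $T$ with an $m$-qubit key register, an $a$-qubit input register, ancillas and an output qubit. For $w\in\{0,1\}^m$, its \emph{acceptance operator} is
\[
A_w=J_w^\dagger T^\dagger\Lambda TJ_w,
\]
where $J_w\ket\psi=\ket w\ket\psi\ket0$ and $\Lambda$ projects the output qubit onto $\ket1$. Thus $0\preceq A_w\preceq I$, and $T$ accepts $(w,\rho)$ with probability $p_T(w,\rho)=\tr(A_w\rho)$.
\end{definition}

A standard device makes tests real. Let $J=\ket1\bra0-\ket0\bra1$ and $\ket\chi=(\ket0-i\ket1)/\sqrt2$, so that $J\ket\chi=i\ket\chi$. For an elementary gate $g$, the matrix $\tilde g=\operatorname{Re}g\otimes I+\operatorname{Im}g\otimes J$ is real orthogonal and satisfies $\tilde g(\ket\psi\ket\chi)=(g\ket\psi)\ket\chi$. A \emph{real test} uses only the gates $\tilde g$ and oracle gates. If the oracle is real, any test on $\rho$ can be converted into a real test on $\rho\otimes\proj\chi$ with the same acceptance probabilities and a constant factor in size.

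\subsection{Random Projectors}

We write $\norm\cdot$ for the Euclidean and operator norms. A \emph{contraction} is an operator of norm at most $1$. For a random scalar or vector $X$, let $\norm X_{(p)}=(\E\norm X^p)^{1/p}$.

\begin{lemma}\label{lem:moment}
Let $P=\sum_{i=1}^R\proj{\psi_i}$, where the $\ket{\psi_i}$ are random orthonormal vectors. Suppose each is marginally uniform on the unit sphere of a fixed real subspace of dimension at least $D$. Then, for every fixed vector $v$ and all integers $k,r\ge1$,
\[
\norm{(P^{\otimes k}\otimes I)v}_{(2r)}\le\left(R^2kr/D\right)^{k/4}\norm v .
\]
\end{lemma}

\begin{proof}
Let $j=kr$ and let $P'$ be an independent copy of $P$. Then
\[
\E\norm{(P^{\otimes k}\otimes I)v}^{2r}\le\norm{\E P^{\otimes j}}\,\norm v^{2r},
\qquad
\norm{\E P^{\otimes j}}^2\le\tr\big[(\E P^{\otimes j})^2\big]=\E\big[\tr(PP')^j\big].
\]
We have $\tr(PP')=\sum_{i,i'}\langle\psi_i|\psi'_{i'}\rangle^2$. By the moments of the uniform distribution on a real sphere, each summand has $j$-th moment at most $(2j-1)!!/D^j\le(j/D)^j$. Minkowski's inequality gives $\E[\tr(PP')^j]\le(R^2j/D)^j$, and the claim follows.
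\end{proof}

\section{Completed Oracles Make Learning Easy}\label{sec:learn}

In this section, we extend an oracle by gates that optimize over the key of any test, including tests that use the new gates.

A \emph{base oracle} is a sequence $B=(B_n)_{n\ge1}$, where $B_n$ is a real symmetric orthogonal matrix on at least $n$ qubits and has a selector register as above. An \emph{instance} is a tuple $(T,t,\gamma,\theta)$ consisting of a real test, an integer $t\ge1$, and rationals $\gamma,\theta\in[0,1]$. To it we associate
\begin{equation}\label{eq:K}
M_w=e^{-\gamma\theta}(I+\gamma A_w),\qquad
K=\ket0\ket{0^m}\otimes I+\sum_{w\in\{0,1\}^m}\ket1\ket w\otimes M_w^{\otimes t}.
\end{equation}
The operator $K$ maps $at$ qubits to $1+m+at$ qubits, and $K^\dagger K=I+\sum_w(M_w^2)^{\otimes t}$. The orthogonal projector onto its range is $\Pi=K(K^\dagger K)^{-1}K^\dagger$.

\begin{definition}[Completion]\label{def:completion}
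The \emph{completion} of $B$ consists of the gates $B_n$ and gates $Q_\ell$, $\ell\ge1$, where $Q_\ell$ acts on two $\ell$-qubit registers. Suppose the first register holds the (nonzero, padded) encoding of an instance whose test has size $q$, with $20qt\le\ell$. Then $Q_\ell$ applies $2\Pi-I$ to the first $1+m+at$ qubits of the second register. On all other basis states of the first register, $Q_\ell$ is the identity. Tests may use all gates of the completion.
\end{definition}

A test occurring in $Q_\ell$ has size less than $\ell$, so it uses $Q_{\ell'}$ only for $\ell'<\ell$. The definition is therefore well founded. By induction, every $Q_\ell$ is real, symmetric and orthogonal. We write $C^B$ for the unitary of a circuit $C$ relative to the completion of $B$.

\begin{prop}[Every test can be optimized]\label{prop:opt}
There is a uniform algorithm $\Opt$ with the following guarantee relative to the completion of any base oracle. Given a test $T$ of size $q$ and copies of any state $\rho$, it runs in time $\mathrm{poly}(q,1/\epsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs $w$ such that
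\[
p_T(w,\rho)\ge\max_{w'}p_T(w',\rho)-\epsilon .
\]
\end{prop}

\begin{proof}
We may assume that $T$ is real. Let $\mu=\max_wp_T(w,\rho)$. We first distinguish $\mu\ge\theta+\epsilon_0$ from $\mu\le\theta-\epsilon_0$ with error at most $\delta_0$. Set
\[
\gamma=\epsilon_0/2,\qquad t=\lceil4(m+\ln(2/\delta_0))/\epsilon_0^2\rceil .
\]
With one controlled query to $Q_\ell$, for a polynomially large $\ell$, measure $\{\Pi,I-\Pi\}$ on $\proj{0,0^m}\otimes\rho^{\otimes t}$. Answer ``low'' on outcome $\Pi$ and ``high'' otherwise. With $Z=\sum_w(M_w^2)^{\otimes t}$, we have
\[
\Pr[\text{low}]=\tr\big[\rho^{\otimes t}(I+Z)^{-1}\big].
\]

Suppose $\mu\le\theta-\epsilon_0$. For every $w$,
\[
\tr(\rho M_w^2)\le e^{-2\gamma\theta}(1+2\gamma\mu+\gamma^2)\le e^{-2\gamma\epsilon_0+\gamma^2}=e^{-3\epsilon_0^2/4}.
\]
Since $I-(I+Z)^{-1}\preceq Z$, we get $\Pr[\text{high}]\le2^me^{-3t\epsilon_0^2/4}\le\delta_0$.

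Suppose instead that $p_T(w,\rho)\ge\theta+\epsilon_0$ for some $w$. Inversion reverses the operator order, so
\[
\Pr[\text{low}]\le\tr\big[\rho^{\otimes t}(I+(M_w^2)^{\otimes t})^{-1}\big]
=\E\Big[\Big(1+\prod_{j=1}^te^{-2\gamma\theta}(1+\gamma a_j)^2\Big)^{-1}\Big],
\]
where the $a_j\in[0,1]$ are independent outcomes of measuring the observable $A_w$ on $\rho$. By Hoeffding's inequality, their average is at least $\theta+\epsilon_0/2$ except with probability $e^{-t\epsilon_0^2/2}$. In that case, $2\ln(1+\gamma a_j)\ge2\gamma a_j-\gamma^2$ shows that the product is at least $e^{t\epsilon_0^2/4}$. Hence $\Pr[\text{low}]\le2e^{-t\epsilon_0^2/4}\le\delta_0$.

Run this procedure on fresh copies for each multiple $\theta$ of $\epsilon_0$ in $[0,1]$. The largest $\theta$ answered ``high'', or $0$ if there is none, is within $2\epsilon_0$ of $\mu$ unless some call errs. Now fix the bits of $w$ one at a time, as in~\cite{Aar18}. Estimate the maximum under each value of the next bit and keep the value with the larger estimate. Each step loses at most $4\epsilon_0$. It suffices to take $\epsilon_0=1/\lceil4m/\epsilon\rceil$ and to let $\delta_0$ be $\delta$ divided by the number of calls.
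\end{proof}

\begin{prop}\label{prop:learn}
Parts (a), (b) and (c) of Theorem~\ref{thm:main} hold relative to the completion of every base oracle.
\end{prop}

\begin{proof}
(a) Consider the test that, on key $y$, prepares $\rho_y$ and performs a SWAP test with its input. It accepts with probability $(1+\tr(\rho\rho_y))/2$. Apply $\Opt$ with accuracy $\epsilon^2/2$. For two pure states, $\dtr(\rho,\rho_y)^2=1-\tr(\rho\rho_y)$.

(b) Define a test $T_1$ on inputs $\rho\otimes\sigma$. Its key describes a circuit $D$ of size at most $q$ and says whether to negate the output of $D$. With probability $1/2$, it runs $D$ on $\rho$ and accepts on output $1$. Otherwise it runs $D$ on $\sigma$ and accepts on output $0$. Only $O(q)$ oracle gates have width at most $q$, so $T_1$ has size $\mathrm{poly}(q)$. Its maximum acceptance probability is $(1+\dq(\rho,\sigma))/2$.

Next define a test $T_2$ whose key is a label $y$ and whose input consists of polynomially many copies of $\rho$. It prepares copies of $\rho_y$ and runs $\Opt$ for $T_1$ on $\rho\otimes\rho_y$, with accuracy and failure probability $\epsilon/12$. It then runs $T_1$ once with the resulting key on a fresh copy, and accepts if $T_1$ rejects. Its acceptance probability is $(1-\dq(\rho,\rho_y))/2+e_y$ for some $e_y\in[0,\epsilon/6]$. Applying $\Opt$ to $T_2$ with accuracy $\epsilon/6$ gives the claim.

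(c) Given a candidate OWSG, apply $\Opt$ to the test $\Ver$ and the state $\rho_k$, with $\epsilon=\delta=1/10$. By correctness, the key it returns is accepted with probability at least $4/5-\negl(n)$. Finally, applying $\Opt$ to a $\mathsf{QCMA}$ verifier, with empty input register, finds a nearly optimal witness. Its acceptance probability can then be estimated by repetition.
\end{proof}

\section{Completed Oracles Are Stable}\label{sec:stable}

In this section, we bound how $C^B$ responds to a change in one base gate $B_n$. Such a change propagates through all the gates $Q_\ell$. Both of our bounds rest on one observation. Suppose the operators $M_w$ in~\eqref{eq:K} change to $M'_w$. Then $K'=RK$, where
\begin{equation}\label{eq:R}
R=\proj0\otimes I+\sum_w\proj1\otimes\proj w\otimes(M'_wM_w^{-1})^{\otimes t}
\end{equation}
and
\begin{equation}\label{eq:ratio}
M'_wM_w^{-1}=I+\gamma(A'_w-A_w)(I+\gamma A_w)^{-1}.
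\end{equation}
Since $R$ is block diagonal in $w$, the number of keys will not enter our estimates.

\subsection{Changing the Oracle on a Subspace}

\begin{lemma}[Hybrid argument for completed oracles]\label{lem:hybrid}
Fix a base oracle $B$ and an index $n$. Let $(B^\omega)_\omega$ be a family of base oracles that agree with $B$ except at $n$. Suppose
\[
B^\omega_n-B_n=(B^\omega_n-B_n)(P_\omega\otimes I)
\]
for orthogonal projectors $P_\omega$ on a fixed register. For every circuit $C$ of size $S$, there are contractions $Y_1,\dots,Y_S$, independent of $\omega$, such that for all $\omega$ and all vectors $u$,
\[
\norm{(C^{B^\omega}-C^B)u}\le\sum_{k=1}^S(2S)^k\,\norm{(P_\omega^{\otimes k}\otimes I)Y_ku}.
\]
\end{lemma}

\begin{proof}
Call a family of operators a \emph{$k$-term} if it has the form $X_\omega\big((2P_\omega)^{\otimes k}\otimes I\big)Y$. Here $X_\omega$ and $Y$ are contractions, $Y$ is independent of $\omega$, and $I$ acts on any finite-dimensional space.

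The $k$-terms are closed under left multiplication by arbitrary contractions, right multiplication by contractions independent of $\omega$, tensoring with the identity, and finite direct sums. They are also closed under convex combinations. Indeed, $\sum_i\lambda_iE_i$ is obtained from $\bigoplus_iE_i$ by multiplying by the row and the column with entries $\sqrt{\lambda_i}\,I$. Finally, the tensor product of a $k$-term and a $k'$-term is a $(k+k')$-term.

For an integer $b\ge0$, let $\cD_b$ consist of all families $\sum_{k=1}^bb^kE_k$ in which $E_k$ is a $k$-term. These classes increase with $b$ and inherit the first four closure properties. Since $\sum_{i=0}^kb^ic^{k-i}\le(b+c)^k$, we also have
\begin{equation}\label{eq:closure}
E\in\cD_b,\ F\in\cD_c\quad\Longrightarrow\quad E+F\in\cD_{b+c}\ \text{ and }\ (I+E)\otimes(I+F)-I\in\cD_{b+c}.
\end{equation}

Use primes for operators relative to $B^\omega$. It suffices to prove $C'-C\in\cD_S$, which we do by induction on $S$. If $C=G_h\cdots G_1$, then
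\[
C'-C=\sum_iG'_h\cdots G'_{i+1}(G'_i-G_i)G_{i-1}\cdots G_1 .
\]
The factors on the right of $G_i'-G_i$ are independent of $\omega$. By~\eqref{eq:closure}, it is enough to show $G'-G\in\cD_g$ for each gate $G$ of width $g\le S$. The difference $B_n'-B_n$ is a $1$-term, and the only other gates that change are the $Q_\ell$.

Consider an instance in $Q_\ell$ whose test has size $q<S$. Apply the induction hypothesis to $T$ and $T^\dagger$ in
\[
A'_w-A_w=J_w^\dagger T'^\dagger\Lambda(T'-T)J_w+J_w^\dagger(T'^\dagger-T^\dagger)\Lambda TJ_w .
\]
This gives $A'_w-A_w\in\cD_{2q}$. By \eqref{eq:R}, \eqref{eq:ratio} and \eqref{eq:closure}, $R-I\in\cD_{2qt}$. The nontrivial blocks of $R^{-\dagger}=(R^{-1})^\dagger$ are the $t$-th tensor powers of
\[
(M'_w)^{-1}M_w=I-\gamma(I+\gamma A'_w)^{-1}(A'_w-A_w).
\]
The contraction depending on $\omega$ is on the left, so $R^{-\dagger}-I\in\cD_{2qt}$ as well.

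Now $R$ maps the range of $\Pi$ onto that of $\Pi'$, and hence $R^{-\dagger}$ maps the kernel of $\Pi$ onto that of $\Pi'$. Thus $(I-\Pi')R\Pi=0$ and $\Pi'R^{-\dagger}(I-\Pi)=0$. It follows that
\begin{align*}
\Pi'-\Pi&=\Pi'(I-\Pi)-(I-\Pi')\Pi\\
&=-\Pi'(R^{-\dagger}-I)(I-\Pi)+(I-\Pi')(R-I)\Pi\ \in\ \cD_{4qt}.
\end{align*}
The two reflections therefore differ by an element of $\cD_{8qt}\subseteq\cD_{2\ell}$. Taking the direct sum over instances gives $Q'_\ell-Q_\ell\in\cD_{2\ell}$.
\end{proof}

\subsection{Changing the States That the Oracle Prepares}

Let $\ket\bot$ be the all-zero state of a register with a flag qubit. For a real vector $v$ supported on flag value $1$, not necessarily normalized, define the \emph{preparation gate}
\[
G(v)=\exp\Big(\frac\pi2\big(v\bra\bot-\ket\bot v^{\mathsf T}\big)\Big)\,\big(2\proj\bot-I\big).
\]
The exponent is real antisymmetric and anticommutes with the last factor. So $G(v)$ is real, symmetric and orthogonal, and for $v\ne0$,
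\begin{equation}\label{eq:prep}
G(v)\ket\bot=\cos(\pi\norm v/2)\ket\bot+\sin(\pi\norm v/2)\,v/\norm v .
\end{equation}
In particular, $G(v)\ket\bot=v$ for a unit vector $v$. We suppress the flag from now on.

\begin{lemma}[Holomorphic extension]\label{lem:holo}
Suppose $B_n$ is a direct sum of blocks $G(v_i)\otimes I$ and a further fixed block. Let $x=(x_i)$ be real vectors with $\norm{x_i}\le\xi$ for all $i$. For a circuit $C$ of size at most $S$ and real $z$, let $C(z)$ be its unitary when each $v_i$ is replaced by $v_i+zx_i$. Then $C(z)$ extends holomorphically to the disc $|z|<1/(2S\xi)$, where
\[
\norm{C(z)-C(0)}\le e^{2S\xi|z|}-1 .
\]
Its $k$-th Taylor coefficient at $0$ is a homogeneous polynomial of degree $k$ in $x$.
\end{lemma}

\begin{proof}
Write $\eta=2\xi|z|<1/S$. We use induction on $S$. It suffices to extend each gate of width $g\le S$ so that it deviates from its value at $0$ by at most $e^{g\eta}-1$. The product of the gates then deviates by at most $e^{S\eta}-1$.

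For $B_n$, the formula for $G(v_i+zx_i)$ is entire in $z$. The Dyson series gives $\norm{e^{X+Y}-e^X}\le e^{\norm Y}-1$ for anti-Hermitian $X$. Here $\norm Y\le\frac\pi2\xi|z|\le\eta$, as required.

For $Q_\ell$, consider an instance whose test has size $q$. Since $2\ell\le S$, we have $qt\eta\le1/40$. Extend $T$ and its inverse circuit separately by induction. This extends $A_w$, and hence $M_w$, with $\norm{A_w(z)-A_w(0)}\le e^{2q\eta}-1$. Define $R(z)$ by~\eqref{eq:R} using $M_w(z)M_w(0)^{-1}$, and define $\widetilde R(z)$ in the same way using $M_w(0)^{-1}M_w(z)$. By~\eqref{eq:ratio} and its mirror image, both are within $e^{2qt\eta}-1$ of the identity.

Let $V$ be an isometry onto the range of $K(0)$, and set
\[
\Pi(z)=RV\,(V^\dagger\widetilde RRV)^{-1}\,V^\dagger\widetilde R .
\]
The matrix being inverted is within $\mu=e^{4qt\eta}-1$ of the identity, where $\mu\le4.21\,qt\eta<0.11$. So $\Pi(z)$ is holomorphic. For real $z$ we have $\widetilde R=R^\dagger$, so $\Pi(z)$ is the orthogonal projector onto the range of $RK(0)=K(z)$. Moreover,
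\[
2\norm{\Pi(z)-\Pi(0)}\le2\Big(\frac{1+\mu}{1-\mu}-1\Big)=\frac{4\mu}{1-\mu}\le20qt\eta\le\ell\eta\le e^{2\ell\eta}-1 .
\]
Taking the direct sum over instances completes the induction.

Finally, the unitary of $C$ is built from the real vectors $v_i$ by finitely many sums, products, exponentials and inverses of invertible matrices. It is therefore jointly smooth in them, and the last claim follows from the chain rule.
\end{proof}

\section{Public-Key Cryptography Survives Completion}\label{sec:crypto}

In this section, we choose a random base oracle and prove the security of three schemes relative to its completion. Throughout,
\[
N=2^n,\qquad L=\lceil N^{1/50}\rceil,
\]
$n$ is sufficiently large, and implicit constants are absolute. An \emph{adversary} is a circuit of size at most $N^{1/100}$. Adding $O(n)$ to its size, to supply its input, leaves the size below $L$. We will use Markov's inequality in the form
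\begin{equation}\label{eq:markov}
\Pr\big[\norm X>2\norm X_{(2L)}\big]\le4^{-L}.
\end{equation}

\subsection{The Base Oracle}

A \emph{label} is a string $s\in\{0,1\}^n$. A \emph{ciphertext} is a pair $c=(h,y)$ with \emph{depth} $h\in\{0,\dots,N-1\}$ and $y\in\{0,1\}^{6n}$. A \emph{request} $r$ is either a bit, in which case $h(r)=0$, or a pair of ciphertexts of depths $h_1,h_2<N-1$, in which case $h(r)=1+\max(h_1,h_2)$. For every $n$, sample the following independently:
\begin{itemize}
\item a uniformly random unit vector $\ket{\phi_s}\in\mathbb{R}^{N^8}$ for each label $s$;
\item a uniform key $\kappa_{\{s,s'\}}\in\{0,1\}^n$ for each unordered pair of labels, possibly equal;
\item a uniform bit $\beta_s(c)$, the plaintext of $c$, for each label $s$ and ciphertext $c$;
\item a uniform sign $\sigma_s(r,y)\in\{\pm1\}$ for each label $s$, request $r$ and $y\in\{0,1\}^{6n}$.
\end{itemize}
Let $b_s(r)=r$ if $r$ is a bit, and $b_s(r)=\mathrm{NAND}(\beta_s(c_1),\beta_s(c_2))$ if $r=(c_1,c_2)$. Define
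\begin{equation}\label{eq:v}
v_{s,r}=\frac{\sqrt2}{N^3}\sum_y\sigma_s(r,y)\,\mathbf 1\big[\beta_s(h(r),y)=b_s(r)\big]\,\ket y .
\end{equation}
Each label has a private table, which is zero apart from the entries
\[
f_s(\mathsf{ver})=1,\qquad f_s(\mathsf{key},s')=\kappa_{\{s,s'\}},\qquad f_s(\mathsf{dec},c)=\beta_s(c).
\]
Let $F_s\ket{x,z}=\ket{x,z\oplus f_s(x)}$. According to its selector, $B_n$ applies the identity or one of the following gates, each on $O(n)$ qubits:
\begin{align*}
\Gen&=G\Big(N^{-1/2}\sum_s\ket s\ket{\phi_s}\Big),\\
\Read&=\sum_s\proj s\otimes\Big(\proj{\phi_s}\otimes F_s+(I-\proj{\phi_s})\otimes I\Big),\\
\Samp&=\sum_{s,r}\proj{s,r}\otimes G(v_{s,r}).
\end{align*}
On strings that are not requests, $\Samp$ is the identity. The first two gates are adapted from~\cite{GMMY24}. Running $\Gen$ and measuring the label yields a uniform $s$ together with $\ket{\phi_s}$. The holder of $\ket{\phi_s}$ can read $f_s$ without disturbing this state.

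We record the form in which we use Lemma~\ref{lem:hybrid}.

\begin{lemma}\label{lem:hide}
In Lemma~\ref{lem:hybrid}, let $\omega$ be random and suppose $P_\omega$ satisfies the hypothesis of Lemma~\ref{lem:moment} with rank at most $N^3$ and $D\ge N^8/2$. If $C$ has size at most $L$, then
\[
\norm{(C^{B^\omega}-C^B)\ket0}_{(2L)}=O(L^{3/2}N^{-1/2}).
\]
\end{lemma}

\begin{proof}
By the two lemmas and Minkowski's inequality, the norm is at most $\sum_{k=1}^L(2L)^k(2L^2/N^2)^{k/4}$. This is a geometric sum with ratio $O(L^{3/2}N^{-1/2})$.
\end{proof}

For a set $\cS$ of labels, define the \emph{punctured} base oracle $B\setminus\cS$ by two changes to $B_n$. Delete the terms $s\in\cS$ from the vector in $\Gen$, without renormalizing, and let $\Read$ act as the identity on these labels.

\begin{lemma}[Puncturing]\label{lem:puncture}
Fix $\cS$ with $|\cS|\le\sqrt N$. Let $C$ be a circuit of size at most $L$, which may depend on all sampled data except $(\phi_s)_{s\in\cS}$. Then
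\[
\norm{(C^B-C^{B\setminus\cS})\ket0}_{(2L)}=O(LN^{-1/4}).
\]
The same bound holds for the difference of the acceptance probabilities.
\end{lemma}

\begin{proof}
The first change moves the vector in $\Gen$ by at most $N^{-1/4}$. By Lemma~\ref{lem:holo} with $z=1$, it moves the output by $O(LN^{-1/4})$.

For the second change, condition on all data except $(\phi_s)_{s\in\cS}$. This fixes $B\setminus\cS$. The intermediate oracle differs from it only on the range of $\sum_{s\in\cS}\proj s\otimes\proj{\phi_s}$. So Lemma~\ref{lem:hide} applies, with $B\setminus\cS$ as the fixed oracle. Acceptance probabilities differ by at most twice the distance between the output vectors.
\end{proof}

\subsection{Key Exchange}

Each party runs $\Gen$ and announces its label. If the labels are $s$ and $s'$, each party uses $\Read$ to obtain $\kappa_{\{s,s'\}}$. Correctness is perfect.

\begin{prop}\label{prop:nike}
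For each adversary $\cA$, its advantage against this protocol is at most $N^{-1/5}$, except with probability $O(4^{-L})$ over $B$.
\end{prop}

\begin{proof}
The advantage is $|\E_{s,s'}Z(s,s')|$, where
\[
Z(s,s')=\Pr[\cA(s,s',\kappa_{\{s,s'\}})=1]-\E_u\Pr[\cA(s,s',u)=1].
\]
Pairs with $s=s'$ contribute at most $1/N$. For a set $\cS$ of $\lfloor\sqrt N\rfloor$ labels, let $Z_\cS$ be the average of $Z$ over pairs of distinct labels in $\cS$. The average of $Z$ over all distinct pairs equals the average of $Z_\cS$ over all such sets.

Fix $\cS$. By Lemma~\ref{lem:puncture}, replacing $B$ by $B\setminus\cS$ changes $Z_\cS$ by $O(LN^{-1/4})$ in the norm $\norm\cdot_{(2L)}$. The punctured oracle is independent of the keys of pairs inside $\cS$. Conditioned on it, the variables $(Z(s,s')+Z(s',s))/2$, one for each unordered pair in $\cS$, are independent, have mean zero and lie in $[-1,1]$. There are $\Theta(N)$ of them, so by Hoeffding's inequality their average has norm $O(\sqrt{L/N})$.

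By Minkowski's inequality, the advantage has norm $O(LN^{-1/4})=o(N^{-1/5})$. Apply~\eqref{eq:markov}.
\end{proof}

\subsection{Fully Homomorphic Encryption}\label{sec:fhe}

To \emph{submit} a request $r$ under $s$, apply $\Samp$ to $\ket{s,r}\ket\bot$ and measure the last register. On outcome $y$, return the ciphertext $(h(r),y)$. On outcome $\bot$, return $\bot$. The scheme is as follows.
\begin{itemize}
\item Key generation runs $\Gen$. The public key is $s$ and the secret key is $\ket s\ket{\phi_s}$.
\item $\Enc(s,b)$ submits the request $b$.
\item Evaluation writes the circuit with NAND gates and submits one request per gate.
\item Decryption of $c$ uses $\Read$ to obtain $\beta_s(c)$.
\end{itemize}

Call $B_n$ \emph{balanced} if, for all $s$ and $h$, the fraction of $y$ with $\beta_s(h,y)=1$ is within $1/(2N)$ of $1/2$. By Hoeffding's inequality, this fails with probability at most $2N^2e^{-N^4/2}$.

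If $B_n$ is balanced, every $\norm{v_{s,r}}$ is within $1/N$ of $1$. By~\eqref{eq:prep}, a request then returns $\bot$ with probability $O(N^{-2})$. Otherwise it returns a uniformly random ciphertext of depth $h(r)$ and plaintext $b_s(r)$. So evaluation of any polynomial-size circuit is correct except with negligible probability, and its outputs can be used in further evaluations. All ciphertexts have $7n$ bits, and decryption leaves the secret key intact.

\begin{prop}\label{prop:fhe}
For each adversary $\cA$ and each label $s$, except with probability $O(4^{-L})$ over $B$,
\[
\big|\Pr[\cA(s,\Enc(s,1))=1]-\Pr[\cA(s,\Enc(s,0))=1]\big|\le N^{-1/5}.
\]
\end{prop}

\begin{proof}
For $b\in\{0,1\}$, let $C_b$ be the circuit that submits the request $b$, copies the outcome into the input of $\cA$, and runs $\cA$. It has size at most $L$. Let $\Delta$ be the difference of the acceptance probabilities of $C_1$ and $C_0$ relative to the completion of $B\setminus\{s\}$. We will show that
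\begin{equation}\label{eq:mgf}
\E\,e^{\nu\Delta}\le2\qquad\text{for }\nu=\pm\sqrt N .
\end{equation}
This gives $\Pr[|\Delta|>2L/\sqrt N]\le4e^{-2L}$. Together with Lemma~\ref{lem:puncture} and~\eqref{eq:markov}, that proves the proposition.

In $B\setminus\{s\}$, the data $\beta_s$ and $\sigma_s$ enter only through the vectors $v_{s,r}$. Fix all other data and regard $\Delta$ as a function of these vectors. For a ciphertext $(h,y)$, its \emph{column} is the list of coefficients of $\ket y$ in the vectors $v_{s,r}$ with $h(r)=h$. We compare the true column $x$ with the \emph{flat} column $x'$:
\[
x_r=\sqrt2\,N^{-3}\sigma_s(r,y)\,\mathbf 1[\beta_s(h,y)=b_s(r)],\qquad x'_r=N^{-3}\sigma_s(r,y).
\]
Replace the $N^7$ columns by flat ones, one at a time, \emph{in order of decreasing depth}. Every intermediate choice defines a base oracle, since preparation gates need no normalization. At the end, $v_{s,0}$ and $v_{s,1}$ are unit vectors whose coefficients all have the same modulus. Then $\cA$ receives a uniform $y$ in both experiments, and $\Delta=0$.

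Consider the step that replaces column $(h,y)$. All deeper columns are already flat. For requests of depth at most $h$, the bit $b_s(r)$ depends only on plaintexts at depths below $h$. Thus $\beta_s(h,y)$ and the signs $(\sigma_s(r,y))_{h(r)=h}$ affect no other column. Condition on everything except these variables. Then
\begin{equation}\label{eq:match}
\E x_r=\E x'_r=0,\qquad\E x_rx_{r'}=\E x'_rx'_{r'}=N^{-6}\,\mathbf 1[r=r'].
\end{equation}

Write $\Delta(x)$ for the dependence on this column. Each vector $v_{s,r}$ contains at most one of its entries. Hence Lemma~\ref{lem:holo} applies around the zero column with $\xi=\sqrt2N^{-3}$, regardless of the number of requests. Apply it to $C_0$, $C_1$ and their inverses. On the disc
\[
|z|\le\varrho:=\frac1{16|\nu|L\xi}=\Theta(N^{5/2}/L),
\]
it gives a holomorphic extension of $z\mapsto\Delta(zx)$ with
\[
|\Delta(zx)-\Delta(0)|\le2\big(e^{4L\xi|z|}-1\big)\le16L\xi|z|\le1/|\nu| .
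\]
Put $\Phi=e^{\nu\Delta}$. Then $|\Phi(zx)|\le e\,\Phi(0)$ on the disc. Let $\Phi_2$ be the degree-two Taylor polynomial of $\Phi$ at the zero column. Cauchy's estimates give
\[
|\Phi(x)-\Phi_2(x)|\le e\,\Phi(0)\sum_{k\ge3}\varrho^{-k}\le2e\,\varrho^{-3}\,\Phi(0).
\]
The same bounds hold for $x'$, and in particular $\Phi(0)\le e\,\Phi(x')$. By~\eqref{eq:match}, $\E\Phi_2(x)=\E\Phi_2(x')$. Therefore
\[
\E\Phi(x)\le\E\Phi(x')+4e\varrho^{-3}\Phi(0)\le(1+4e^2\varrho^{-3})\,\E\Phi(x').
\]
Remove the conditioning and multiply over all steps. We obtain
\[
\E e^{\nu\Delta}\le(1+4e^2\varrho^{-3})^{N^7}=\exp\big(O(L^3N^{-1/2})\big)\le2,
\]
which is~\eqref{eq:mgf}.
\end{proof}

\subsection{Quantum Lightning}

A bolt is a state $\ket s\ket{\phi_s}$ obtained from $\Gen$. The verifier measures $s$, queries $\Read$ at $\mathsf{ver}$, and accepts with serial number $s$ if the answer is $1$. This projects onto $\ket{\phi_s}$, so correctness is perfect. The proof of security starts by enlarging the accepted subspace, an idea taken from~\cite{Zha17}.

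\begin{prop}\label{prop:light}
For each adversary, its advantage against this scheme is $O(L^4/N)$, and hence at most $N^{-1/5}$, except with probability $4^{-L}$ over $B$.
\end{prop}

\begin{proof}
Let $\Psi$ be the final state of the adversary, including its workspace. Its advantage is $\norm{\Omega\Psi}^2$, where
\[
\Omega=\sum_s\Omega_s,\qquad\Omega_s=\big(\proj s\otimes\proj{\phi_s}\big)^{\otimes2}\otimes I .
\]
The $\Omega_s$ are mutually orthogonal projectors.

For each $s$, independently choose a uniformly random orthonormal list of $N^2-1$ real vectors orthogonal to $\ket{\phi_s}$. Let $H_s$ be their real span together with $\ket{\phi_s}$. Define $B'$ by using the projector onto $H_s$ in place of $\proj{\phi_s}$ in $\Read$, and let $\Psi'$ be the resulting final state. Conditioned on $B$, the two oracles differ only on the span of fewer than $N^3$ new orthonormal vectors. Each is marginally uniform in a real space of dimension $N^8-1$. By Lemma~\ref{lem:hide},
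\begin{equation}\label{eq:enlarge}
\norm{\Psi'-\Psi}_{(2L)}=O(L^{3/2}N^{-1/2}).
\end{equation}

Fix $s$. Condition on all the subspaces $H_{s'}$ and on all data of $B$ except $\phi_s$. By rotational invariance, $\phi_s$ is uniform on the unit sphere of $H_s$. It occurs in $B'$ only through the term $N^{-1/2}\ket s\ket{\phi_s}$ of $\Gen$. Multiply this term by $z$. By Lemma~\ref{lem:holo}, the final state extends holomorphically to $|z|<\sqrt N/(2L)$, with norm at most $e$. Cauchy's estimates at $z=1$ give
\[
\Psi'=\Psi_0+\Gamma\phi_s+\Psi_2,\qquad\norm{\Psi_2}=O(L^2/N).
\]
Here $\Psi_0$ is a unit vector and $\Gamma$ is a real-linear map on $H_s$, both independent of $\phi_s$. Also, $\norm{\Gamma\phi}=O(L/\sqrt N)$ for every unit vector $\phi\in H_s$.

Let $P=\proj{\phi_s}$. Lemma~\ref{lem:moment}, with rank one and $D=N^2$, gives
\[
\norm{\Omega_s\Psi_0}_{(2L)}\le\norm{(P^{\otimes2}\otimes I)\Psi_0}_{(2L)}\le\sqrt{2L}/N .
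\]
For the linear term, take an orthonormal basis $(e_i)$ of $H_s$ and set $\tau=\sum_ie_i\otimes\Gamma e_i$. Then $\norm\tau=O(L\sqrt N)$ and $(P\otimes I)\tau=\phi_s\otimes\Gamma\phi_s$. By the same lemma,
\[
\norm{\Omega_s\Gamma\phi_s}_{(2L)}\le\norm{(P^{\otimes3}\otimes I)\tau}_{(2L)}\le(3L/N^2)^{3/4}\norm\tau=O(L^{7/4}/N).
\]
Hence $\norm{\Omega_s\Psi'}_{(2L)}=O(L^2/N)$, also without the conditioning. Since $\norm{\Omega\Psi'}^2=\sum_s\norm{\Omega_s\Psi'}^2$, Minkowski's inequality gives
\[
\norm{\Omega\Psi'}_{(2L)}^2\le\sum_s\norm{\Omega_s\Psi'}_{(2L)}^2=O(L^4/N).
\]
With~\eqref{eq:enlarge}, this yields $\norm{\Omega\Psi}_{(2L)}=O(L^2/\sqrt N)$. Apply~\eqref{eq:markov}.
\end{proof}

\section{Separation Between Public-Key Cryptography and OWSG}\label{sec:sep}

In this section, we fix a single oracle that works against all adversaries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
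Sample $B$ as in Section~\ref{sec:crypto}. A circuit of size $S$ has a description of $O(S\log S)$ bits. So for large $n$, there are at most $2^L$ pairs consisting of a label and an adversary of size at most $N^{1/100}$.

Call $n$ \emph{bad} if $B_n$ is not balanced, or if the bound in Proposition~\ref{prop:nike}, \ref{prop:fhe} or~\ref{prop:light} fails for some such pair. By a union bound, $n$ is bad with probability $O(2^{-L})$. These probabilities are summable, so by the Borel--Cantelli lemma, almost surely only finitely many $n$ are bad.

Fix such a $B$ and let $\mathcal{O}$ be its completion. Parts (d), (e) and (f) hold by this choice. They hold for circuits chosen after $\mathcal{O}$, because the union bound covered all circuits. Parts (a), (b) and (c) hold by Proposition~\ref{prop:learn}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ahl}]
For $x\in\{0,1\}^n$, let $\rho_x$ be the classical mixed state $(s,\Enc(s,x_1),\dots,\Enc(s,x_n))$, with $s$ uniform. An unbounded procedure that knows the tables $\beta_s$ recovers $x$ from $\rho_x$, except with probability $O(nN^{-2})$, in which case it sees $\bot$ and aborts. So distinct states of the class are at trace distance $1-\negl(n)$. A learner with error at most $1/2$ must therefore output $x$ itself.

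For every QPT $\cA$, polynomial $t$ and fixed $x$, a hybrid over the $nt$ ciphertexts gives
\[
\Pr[\cA(\rho_x^{\otimes t})=x]\le\Pr[\cA(\rho_{0^n}^{\otimes t})=x]+nt\,2^{-n/5}.
\]
For uniform $x$, the success probability is thus at most $2^{-n}+nt\,2^{-n/5}$, and the class is hard to learn on average. The same class is an IV-OWSG, whose verifier runs the unbounded procedure and compares the result with the proposed key.
\end{proof}

\end{document}
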